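\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\dl}{\delta}
\newcommand{\al}{\alpha}
\newcommand{\sg}{\sigma}
\newcommand{\La}{\Lambda}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\para}[1]{\vskip 0.4\baselineskip\noindent{\bf #1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\begin{document}

\title{The Sharp Order of Markov Chain Approximation for Degenerate Risk Control and Dividend Problems with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
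We determine the order of convergence of the Markov chain approximation of Jin, Yin and Zhu for mixed regular-singular control of a one-dimensional, time-homogeneous, regime-switching surplus process up to ruin. The data are bounded and Lipschitz, as is the derivative of the marginal yield. The diffusion may degenerate anywhere, and no condition is imposed at the ruin boundary. Let $r$ be the discount rate, let the drift and volatility satisfy $b_x\ge-\mu$ and $|\sg_x|\le\nu$, and let $p>0$ solve $\mu p+\nu^2p(p+1)/2=r$. With mesh size $h$ and a computational interval of length at least $C\log(1/h)$, the error in the value function is $O(h^{p/(1+p)})$ up to logarithmic factors. This holds locally in $L^1$, and also locally uniformly at positive surplus if $\sup b_x<r$. If the drift and volatility do not depend on the surplus, the order is one, again up to logarithms. The exponent is attained, and no method that uses only the grid values of the data has a better worst-case order.

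\vskip 0.2in\noindent{\bf Key Words.} Singular control, dividend policy, reinsurance, regime switching, Markov chain approximation, rate of convergence, degenerate diffusion.
\end{abstract}

\section{Introduction}

\cite{Finetti} proposed to value an insurance company by the expected discounted dividends that it pays before ruin. When the surplus is a diffusion and the company can also buy reinsurance, this criterion leads to a mixed regular-singular control problem. Explicit solutions were found by \cite{HT} for proportional reinsurance and by \cite{AHT} for excess-of-loss reinsurance. Such solutions are rarely available once the coefficients depend on the surplus or on a random environment.

\cite{JYZ} formulated the problem for a general regime-switching surplus,
\begin{equation}\label{state}
dX(t)=b(X(t),\al(t),u(t))\,dt+\sg(X(t),\al(t),u(t))\,dW(t)-dZ(t),
\end{equation}
with a running reward and a state-dependent marginal yield on the dividends $Z$. They constructed an upwind Markov chain approximation in the sense of \cite{KD}. They studied its convergence by the time rescaling of \cite{KM} and \cite{BR}, assuming that the value function is continuous. This weak convergence method gives no error bound.

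Existing error bounds do not cover the problem. For degenerate Bellman equations with Lipschitz coefficients in the whole space, \cite{K05} obtained the order $1/2$, which is sharp for parabolic equations; see also \cite{K00} and \cite{BJ}. The extensions to domains by \cite{DK} and \cite{PRR} require a barrier function, which forces a quick exit from points near the boundary under every control. Cheap reinsurance violates this condition, since ceding all the risk freezes the surplus. Rates for switching diffusions were studied by \cite{SY}, and by \cite{PR} for time discretizations of nondegenerate models. None of these works includes a singular control. The closest one-dimensional result known to us is due to \cite{Zhang}. For a linear degenerate equation on the whole line, without control, he proved under certain conditions that a weighted scheme has sharp order one, and he deduced a rate for the upwind scheme.

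In this work we find the sharp order for the general model \eqref{state}. Let the data, and the derivative of the marginal yield, be bounded and Lipschitz. Let $r>0$ be the discount rate, and choose $\mu,\nu\ge0$ with $b_x\ge-\mu$ and $|\sg_x|\le\nu$. Put
\begin{equation}\label{theta}
\theta=\frac{p}{1+p},\qquad\text{where }p>0\text{ solves}\quad \mu p+\tfrac12\nu^2p(p+1)=r,
\end{equation}
and put $\theta=1$ if $\mu=\nu=0$. Theorem \ref{main} shows that, on a computational interval of length at least $C\log(1/h)$, the local $L^1$ error is at most $Ch^\theta\log^n(1/h)$, where $n$ is an absolute constant. If also $\sup b_x<r$, the error at each point $x$ of a bounded interval is at most
\[
C\,(h/x)^\theta\log^n(1/h).
\]
No ellipticity, boundary condition, concavity, or regularity of the value function is assumed. The order exceeds $1/2$ exactly when $r>\mu+\nu^2$. Theorem \ref{sharp} shows that $\theta$ cannot be improved, either for this scheme or for any method that sees the data only on the grid.

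The exponent has a simple meaning. Even if the diffusion cannot be ruined, the chain started at $y$ may be ruined with discounted probability of order $(h/y)^p$. Holding back a reserve $y$ costs about $y$ in dividends. The two losses balance at $y=h^\theta$.

The proof uses three known ideas: perturbation of the coefficients \citep{K00}, doubling of variables \citep{CL}, and the nonlinear adjoint method of \cite{Evans} and \cite{Tran}, which \cite{CGT} applied to a scheme for first-order equations. The main new step is Proposition \ref{key}. Upwinding adds a viscosity of size $h|b|$, and we bound the expected integral of $|bV''|$ along optimal paths with only a logarithmic loss in the ellipticity constant. The proof counts the dips of $V''$ and shows that optimality makes each dip costly in a Bernstein-type energy. The second new step is to use a power of the marginal value as a supersolution in place of a boundary barrier. This is where $\theta$ appears.

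Section \ref{sec:form} gives the model and the assumptions, and Section \ref{sec:alg} recalls the scheme. Section \ref{sec:conv} proves the error bound. Section \ref{sec:exm} contains applications and the lower bounds, and Section \ref{sec:rem} lists what remains open. A coupling argument is deferred to the appendix.

\section{Formulation}\label{sec:form}

Let $\M$ be a finite set of regimes and $U$ a compact metric space of regular controls. The surplus follows \eqref{state} with $X(0^-)=x>0$ and $\al(0)=i$. The regime jumps from $i$ to $j\ne i$ at rate $q_{ij}(X(t^-))\ge0$. We write $q_i=\sum_{j\ne i}q_{ij}$ and $\bar q=\sup_{x,i}q_i(x)$.

An admissible pair $\pi=(u,Z)$ may be defined on any filtered space carrying the Brownian motion $W$ and a Poisson measure that drives $\al$. The process $u$ is progressively measurable with values in $U$. The process $Z$ is adapted, nondecreasing and c\`adl\`ag, with $Z(0^-)=0$ and $\Delta Z(t)\le X(t^-)$. Let $Z^c$ be its continuous part, and let $\tau=\inf\{t\ge0:X(t)\le0\}$. The payoff is
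\begin{equation}\label{payoff}
J(x,i,\pi)=E\Big[\int_0^\tau e^{-rt}\big(f(X,\al,u)\,dt+c(X,\al)\,dZ^c\big)
+\sum_{t\le\tau}e^{-rt}\int_{X(t)}^{X(t^-)}c(y,\al(t))\,dy\Big].
\end{equation}
Lump payments are thus valued as in \cite{Zhu}. The value function is $V=\sup_\pi J$. We write $V_{\rm ac}$ for the supremum over pairs with absolutely continuous $Z$.

\begin{itemize}
\item[(A1)] The functions $b,\sg,f$ are continuous in $(x,u)$. The functions $b,\sg,f,q_{ij},c,c_x$ are bounded by $K_0$ and are $K_0$-Lipschitz in $x$. Moreover, $b_x\ge-\mu$ and $|\sg_x|\le\nu$ a.e., where $\mu,\nu\ge0$.
\item[(A2)] There is $r_0\in(0,r)$ such that $b_x\le r_0$ a.e.
\end{itemize}
Condition (A1) is assumed throughout. Condition (A2) is needed only for pointwise bounds. It says that retained surplus earns less than the discount rate, and it is the strict form of a condition of \cite{SLG}.

\begin{rem}
\cite{JYZ} take $c$ nonincreasing in $x$ and value a lump at $c(X(t^-),\al(t^-))\Delta Z(t)$. Suppose that $c$ does not depend on the regime, as in all their examples, or that no lump is paid at the instant of a switch. Then their payoff is at most \eqref{payoff}, with equality for continuous $Z$. Its supremum lies between $V_{\rm ac}$ and $V$, so Theorem \ref{main} applies to it.

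The proviso is needed. Take $b=\sg=0$, $r=1/2$, $q_{12}=1$ and $q_{21}=0$. Let $(c,f)=(1,x\wedge1)$ in regime 1 and $(c,f)=(0,0)$ in regime 2. Both \eqref{payoff} and the scheme below give the value $x$ in regime 1. Waiting for the switch and then paying everything at the old yield would give $4x/3$ for $x\le1$.
\end{rem}

\section{Numerical Algorithm}\label{sec:alg}

Let $h>0$, and let $B\in h\mathbb N\cup\{\infty\}$. Under a regular control $u$, the approximating chain moves from $x$ to $x\pm h$ at rate $\sg^2/(2h^2)+b^\pm/h$. It switches regime at the rates $q_{ij}(x)$ and earns $f$ per unit time. A singular step moves it instantly from $x$ to $x-h$ and earns $c(x,i)h$. The chain is stopped at $0$ and is reflected from $B+h$ to $B$. Rewards are discounted at rate $r$.

Denote the optimal value by $V^h_B$. With $D^\pm\phi(x)=\pm(\phi(x\pm h)-\phi(x))/h$, put
\[
H^u[\phi]=\tfrac12\sg^2D^+D^-\phi_i+b^+D^+\phi_i-b^-D^-\phi_i+f+\sum_{j\ne i}q_{ij}(\phi_j-\phi_i)-r\phi_i .
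\]
The dynamic programming equation is
\begin{equation}\label{scheme}
\max\Big\{\max_{u\in U}H^u[V^h_B],\ c-D^-V^h_B\Big\}=0\quad\text{at grid points of }(0,B],\qquad V^h_B(0,i)=0 .
\end{equation}
We extend $V_B^h$ as a constant on each interval $[kh,(k+1)h)$.

\begin{rem}
Equation \eqref{scheme} is the finite difference equation of \citet[Section 3]{JYZ}. Solving its first part for $V^h_B(x,i)$ gives their transition probabilities and interpolation interval $\Delta t^h$, with the one-step discount factor $1-r\Delta t^h$. We keep this factor and do not replace it by $e^{-r\Delta t^h}$, because $\Delta t^h$ does not tend to zero where $b=\sg=0$.
\end{rem}

\section{Convergence of Numerical Approximation}\label{sec:conv}

Section \ref{sec:41} introduces a family of nondegenerate equations indexed by $s\in[-1,1]$. Sections \ref{sec:42}--\ref{sec:44} show that their solutions change little with $s$. Section \ref{sec:45} places the discrete value between the two extreme solutions, and Section \ref{sec:46} completes the proof.

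Until Section \ref{sec:46} we take $c=0$ and $B=\infty$, and we write $V^h=V^h_\infty$. Fix $R\ge1$. Constants $C$ depend only on $K_0,r,\mu,\nu,|\M|,R$, and on $r_0$ when (A2) is used. We parametrize the mesh by a sufficiently small $\e>0$:
\begin{equation}\label{param}
\La=\log(1/\e),\qquad h=\e\La^{-4},\qquad \dl=\e\La^{-2},\qquad \eta=\e\La^4,\qquad N=\e^{-2}.
\end{equation}
Note that $\e^2=h\eta$. The notation $A\lesssim A'$ means $A\le C\La^nA'$ for an absolute constant $n$. The data are extended to $x<0$ by their values at $0$. Unknown functions are extended by zero.

\subsection{Regularized Equations}\label{sec:41}

For $s\in[-1,1]$ and $\omega=(u,\zeta)\in U\times\{0,N\}$, put
\[
S=\sqrt{\sg^2+\e^2},\qquad a_\pm=\tfrac12S^2\pm s\dl S+s^\pm\dl|b-\zeta|,\qquad \beta=b-\zeta+s\eta .
\]
Here $\zeta$ is a dividend rate. Since $|S_x|\le\nu$ and $\dl/S\le\La^{-2}$,
\begin{equation}\label{a}
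a_\pm\ge S^2/4\ge\e^2/4,\qquad \big|\partial_x\sqrt{2a_\pm}\big|\le\nu_\e:=\nu+C\La^{-2}.
\end{equation}
Define
\begin{align*}
g^u_s[\phi](x,i)&=f(x,i,u)+\sum_{j\ne i}q_{ij}(x)\big(\phi_j(x+s\dl)-\phi_i(x)\big)-r\phi_i(x),\\
F^\omega_s[\phi]&=a_+(\phi_i'')^+-a_-(\phi_i'')^-+\beta\phi_i'+g_s^u[\phi]+s\eta,
\end{align*}
and consider
\begin{equation}\label{Es}
\max_\omega F_s^\omega[\phi]=0\quad\text{on }(0,\infty)\times\M,\qquad \phi=0\quad\text{for }x\le0 .
\end{equation}
The system is elliptic and cooperative, and $r>0$. Hence the usual comparison principle holds between a $C^2$ subsolution bounded above and a bounded $C^2$ supersolution.

\begin{lem}\label{exist}
Equation \eqref{Es} has a unique bounded solution $\Phi^s\in C^2[0,\infty)$. It satisfies $|\Phi^s|\le C$ and $(\Phi^s)'\ge-C\e^2$. Its first two derivatives, and the Lipschitz constant of the second, are at most $C\e^{-12}$. For fixed $\e$, the map $s\mapsto\Phi^s$ is Lipschitz in $C^2_b[0,\infty)$.
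\end{lem}

\para{Proof.} With $\xi_\omega=-\beta\phi_i'-g^u_s[\phi]-s\eta$, the equation reads
\begin{equation}\label{ode}
\phi_i''=\min_\omega\big(\xi_\omega^+/a_+-\xi_\omega^-/a_-\big).
\end{equation}
Freeze the terms $\phi_j(x+s\dl)$. Each resulting scalar equation grows linearly in $\phi_i'$ and has constant lower and upper solutions. Solving it on $[0,k]$ by Nagumo's theorem and letting $k\to\infty$ gives a bounded solution. By the maximum principle, the map from the frozen functions to the solutions is a contraction with ratio $\bar q/(\bar q+r)$. Its fixed point is $\Phi=\Phi^s$, and $|\Phi|\le C$ by comparison.

Equation \eqref{ode} gives $|\Phi''|\le C\e^{-4}(1+|\Phi'|)$. Together with $\|\Phi'\|_\infty^2\le4\|\Phi\|_\infty\|\Phi''\|_\infty$, this yields $|\Phi'|\le C\e^{-4}$ and $|\Phi''|\le C\e^{-8}$. The Lipschitz bound on $\Phi''$ then follows from \eqref{ode}. Comparison shows that $s\mapsto\Phi^s$ is Lipschitz in the uniform norm, and the same interpolation extends this to $C_b^2$.

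For $\zeta=N$ we have $\beta\le-N/2$. So \eqref{ode} forces $\Phi_i''<0$ wherever $\Phi_i'<-C/N$. If this happened at one point, it would persist to the right, and $\Phi_i$ would be unbounded. \qed

\subsection{Linearization and Gradient Estimates}\label{sec:42}

Fix $s$, and write $\Phi=\Phi^s$ and $w=\Phi'$. Choose a measurable maximizer $\omega(y,i)$ in \eqref{Es}. In Sections \ref{sec:42}--\ref{sec:44}, $\beta(y)$ denotes the drift under this maximizer. Likewise $a(y)$ denotes $a_+$ if $w_i'(y)>0$ and $a_-$ if $w_i'(y)<0$. Where $w_i'=0$, any measurable choice between the two is allowed. We often omit the index $i$. Define
\[
\cP\phi_i(x)=\sum_{j\ne i}q_{ij}(x)\phi_j(x+s\dl),\qquad
\cL\phi=a\phi''+\beta\phi'-(r+q_i)\phi+\cP\phi .
\]
Let $G$ be the Green operator of $\cP-\cL$ with zero boundary value. It acts on each regime separately. The Green operator of $-\cL$ is
\[
\cG=\sum_{k\ge0}(G\cP)^kG=(I+\cG\cP)G .
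\]
We use the maximum principle in the following form. If $\phi\in W^{2,\infty}(0,\infty)$, $\phi(0^+)\le0$, and $\cL\phi\ge0$ a.e.\ on $\{\phi>0\}$, then $\phi\le0$. Indeed, the scalar principle gives $\phi_i\le\frac{\bar q}{\bar q+r}\sup\phi^+$ for each $i$.

For a large constant $K$, define on $(0,\infty)$
\[
v=w+K\ge\max(1,|w|),\qquad \gamma=v+\cP v,\qquad \cE=\gamma+a(w')^2/v,\qquad \Gamma(I)=\int_I\gamma\,dy .
\]
Note that $2\sqrt a\,|w'|\le\cE$. Put $M=\e^{-13}$. By Lemma \ref{exist}, $M$ bounds $a$, $3v$, $\gamma$, $|w'|$, $|w''|$ and $|\gamma'|$, except that $\gamma$ may jump at the point $-s\dl$.

\begin{lem}\label{diff}
Let $I$ be an interval with endpoints $x$ and $y$, in either order, such that $w'(x)w'(y)>0$. Then
\begin{multline}\label{two}
a(y)\big(w'(x)-w'(y)\big)+\beta(y)\big(w(x)-w(y)\big)\\
\le C\Big[\Gamma(I)+v(x)|I|+|w'(x)|\big(\sqrt{a(y)}\,|I|+|I|^2\big)\Big].
\end{multline}
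Moreover, almost everywhere,
\begin{equation}\label{Lv}
\cL v\le\mu v+\nu_\e\sqrt{2a}\,|w'|,\qquad |aw''+\beta w'|\le C\cE .
\end{equation}
Under {\rm(A2)}, $v(x)\le C(1+1/x)$ for $x\ge\e$.
\end{lem}

\para{Proof.} The function $x\mapsto F_s^{\omega(y)}[\Phi](x)$ is nonpositive and vanishes at $y$. Subtract its values at $x$ and $y$. Then \eqref{two} follows from \eqref{a} and the bound $|\partial_xg^u_s[\Phi]|\le C\gamma$.

Next divide the same difference by $x-y$ and let $x\to y$ from each side. Since $w\ge-1$, we obtain for a.e.\ $y$
\begin{equation}\label{Lw}
-r_1w-C-\nu_\e\sqrt{2a}\,|w'|\le\cL w\le\mu w+C+\nu_\e\sqrt{2a}\,|w'| .
\end{equation}
Here $r_1=K_0$ in general, and $r_1=r_0$ under (A2). At a.e.\ zero of $w'$ we also have $w''=0$, so the choice of $a$ there does not matter. Since $\cL K\le-rK$, both parts of \eqref{Lv} follow when $K$ is large.

Assume (A2), and put $\bar w(x)=\max_j\sup_{[x,\infty)}w_j^+$ and $\varrho=\bar q/(\bar q+r-r_0)<1$. The left inequality in \eqref{Lw} and the scalar maximum principle give
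\[
\sup_{[y,\infty)}w_i\le\max\{w_i(y),\ C+\varrho\,\bar w(y-\dl)\}.
\]
Since $|\Phi|\le C$, every interval $[x-d,x]\subset(0,\infty)$ contains a point $y$ with $w_i(y)\le C/d$. Hence $\bar w(x)\le C+C/d+\varrho\,\bar w(x-d-\dl)$. Starting from $x\ge\e$, iterate this with $d=x/(4k^2)$ for $k=1,\dots,k_0$, where $k_0\le C\La$ is chosen so that $\varrho^{k_0}M\le1$. The total displacement is less than $x$, and the last assertion follows. \qed

\begin{lem}\label{energy}
Let $\lambda=\theta-1/\La$. Then $\e\,\cG\cE\lesssim\e v+(\e v)^\lambda$.
\end{lem}

\para{Proof.} For a function $\psi$ with $\psi(0)=0$, the chain rule gives
\begin{equation}\label{chain}
\begin{split}
\cL\psi(v)={}&\psi'(v)(\cL v+rv)-r\psi(v)+a\psi''(v)(w')^2\\
&+\sum_{j\ne i}q_{ij}\big[\psi(v_j)-\psi(v_i)-\psi'(v_i)(v_j-v_i)\big],
\end{split}
\end{equation}
where $v_j$ is evaluated at $x+s\dl$.

First take $\psi(v)=v\log(M/v)$. Then $0\le\psi'(v_i)\le13\La$, and the bracket is at most $2v_i-v_j$. By \eqref{Lv} and Young's inequality, $\cL\psi(v)\le C\La^2v-\cE/2$. Therefore
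\begin{equation}\label{GE}
\cG\cE\le C\La v+C\La^2\cG v .
\end{equation}

Next take $\psi(v)=v^\lambda$. The bracket is nonpositive. Maximizing over $|w'|$ gives
\[
\cL v^\lambda\le\Big[\lambda(r+\mu)+\frac{\lambda\nu_\e^2}{2(1-\lambda)}-r\Big]v^\lambda .
\]
With $\nu$ in place of $\nu_\e$, the coefficient vanishes at $\lambda=\theta$ by \eqref{theta}, and its derivative in $\lambda$ is at least $r$. Replacing $\nu$ by $\nu_\e$ changes it by $O(\La^{-2})$. Indeed, either $\theta<1$, or else $\nu_\e^2\le C\La^{-4}$ and $1-\lambda=1/\La$. Thus
\begin{equation}\label{power}
\cL v^\lambda\le-\frac r{2\La}\,v^\lambda .
\end{equation}

Finally, $\cL\Phi=-f-s\eta$ is bounded. The chain rule applied to $\Phi^2$ gives $\cL\Phi^2\ge2aw^2-C$. Hence $\cG(aw^2)\le C$, and so $\cG(\e v)\le C$ by \eqref{a}. For large $C$, the function $\phi=\cG(\e v)-C\La(\e v)^\lambda$ can therefore be positive only where $\e v<1$. There \eqref{power} gives $\cL\phi\ge(\e v)^\lambda-\e v\ge0$. Thus $\phi\le0$, and \eqref{GE} completes the proof. \qed

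\subsection{The Cost of Numerical Viscosity}\label{sec:43}

The energy $\cE$ controls $\sqrt a\,|w'|$. The ratio $|\beta|/\sqrt a$ may be as large as a power of $1/\e$. The next result shows that $\cE$ nevertheless controls $|\beta w'|$ on average.

\begin{prop}\label{key}
We have $G|\beta w'|\le C\La^2(v+G\cE)$. Consequently, $\cG|\beta w'|\le C\La^2(v+\cG\cE)$.
\end{prop}

\para{Proof.} The second assertion follows from the first by applying $I+\cG\cP$, since $\cP v\le\cE$. To prove the first, fix a regime and a point $x_0>0$. Let $\rho(y)$ be the kernel of $G$ at $x_0$, and put
\[
m(I)=\int_I\rho\,\cE\,dy,\qquad m_0=v(x_0)+m((0,\infty)),\qquad z=a\rho w' .
\]
We must show that $\int\rho|\beta w'|\,dy\le C\La^2m_0$.

\para{Step 1: the variation of $|z|$.} We use standard properties of one-dimensional Green functions. The function $a\rho$ is Lipschitz and vanishes at $0$ and at infinity. The flux $\chi=\beta\rho-(a\rho)'$ satisfies $\chi'=-(r+q_i)\rho$ away from $x_0$ and vanishes at infinity. It takes values in $[-1,0]$ on $(0,x_0)$ and in $[0,1]$ on $(x_0,\infty)$.

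We have $z'=\rho(aw''+\beta w')-\chi w'$. By \eqref{Lv}, away from $x_0$,
\[
(z+\chi w)'=O(\rho\cE),\qquad |z|'=-\chi|w'|+O(\rho\cE).
\]
Integrating the first relation over $(x_0,\infty)$ gives $|z(x_0)|\le Cm_0$. Integrating the second on each side of $x_0$, where $\chi$ has a fixed sign, gives $\int|\chi w'|\,dy\le Cm_0$. Hence
\begin{equation}\label{BV}
\sup|z|+{\rm Var}\,|z|\le Cm_0 .
\end{equation}

\para{Step 2: bad points are endpoints of long dips.} Let $\mathcal B$ be the set of points at which $w''$ exists, \eqref{Lv} holds, and $|\beta w'|>C_1\cE$, where $C_1$ is a large constant. The complement of $\mathcal B$ contributes at most $C_1m_0$ to the integral. On $\mathcal B$ we have $\e^2\le|w'|\le M$, because $|\beta|\le2N$. We also have $|\beta w'|\le2a|w''|$ there, and $w''$ and $\beta w'$ have opposite signs. The area formula for the Lipschitz function $w'$ gives
\begin{equation}\label{area}
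\int_{\mathcal B}\rho|\beta w'|\,dy\le2\int_{\e^2\le|t|\le M}\ \sum_{y\in\mathcal B:\ w'(y)=t}|z(y)|\ \frac{dt}{|t|}.
\end{equation}
Each $y$ in the sum is an endpoint of a component of $\{w'<t\}$. Call a component a \emph{dip} at level $t$ if it is bounded and its closure contains neither $0$ nor $-s\dl$. At most four components are not dips.

We claim that a dip $I$ with an endpoint $y\in\mathcal B$ is \emph{long}, meaning that $|I|>d_0:=\e^2/(2M)$. Suppose not. Then $|w'-t|\le|t|/2$ on $I$, the functions $v$ and $\gamma$ vary on $I$ by at most a factor two, and $|I|\le\sqrt{a(y)}$. Let $x$ be the other endpoint. If $x>y$, then $w''(y)<0$, so $\beta(y)t>0$. If $x<y$, then $\beta(y)t<0$. In both cases \eqref{two} gives
\[
\tfrac12|\beta(y)t|\,|I|\le\beta(y)\big(w(x)-w(y)\big)\le C\cE(y)|I| .
\]
This contradicts $y\in\mathcal B$ when $C_1$ is large.

\para{Step 3: the energy of a long dip.} Let $I$ be a long dip at level $t$, where $\e^2\le|t|\le M$. Put
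\[
\Delta(I)=\min\Big\{\frac12,\ \frac{t-\min_Iw'}{|t|}\Big\},\qquad \Delta_0=\frac{d_0}M .
\]
We claim that
\begin{equation}\label{dip}
\max\{\Delta(I),\Delta_0\}\,\inf_I|z|\le C\La\,m(I).
\end{equation}
This is trivial if $w'$ vanishes in $I$. Otherwise $w$ is monotone on $I$, and $m(I)\ge\kappa\inf_I|z|$, where
\[
\kappa=\int_I\Big(\frac{\gamma}{a|w'|}+\frac{|w'|}v\Big)dy\ \ge\ \int_I\frac{dy}{\sqrt a}\ \ge\ \frac{|I|}M\ \ge\ \Delta_0 .
\]
It remains to prove that $\kappa\ge\Delta(I)/(C\La)$. We may assume that $\Delta(I)\ge\Delta_0$, that $|I|\le M$, and that $v$ varies on $I$ by at most a factor two. In the other cases the bound is immediate.

Let $y_0$ minimize $w'$ on $I$. For an integer $k_0$, put $\Delta=\Delta(I)/(2k_0)$ and $t_k=t-k\Delta|t|$ for $0\le k\le k_0$. Let $I_k$ be the component of $\{w'<t_k\}$ that contains $y_0$. These intervals are nested, and
\[
|I_0|\,\Gamma(I_0)\le M^3,\qquad \Gamma(I_{k_0})\ge|I_{k_0}|\ge\Delta_0\e^2/M .
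\]
Take $k_0=\lceil C\La\rceil$ with $C$ large. The product $|I_k|\Gamma(I_k)$ cannot halve at every step, so for some $k<k_0$,
\begin{equation}\label{doubling}
|I_k|\le2|I_{k+1}|,\qquad \Gamma(I_k)\le2\Gamma(I_{k+1}).
\end{equation}

For $y\in I_{k+1}$ put $t^*(y)=\max(|t|,|w'(y)|)$. Then $t_k-w'(y)\ge\Delta t^*(y)/2$. For $t>0$ this holds because $t^*=t$. For $t<0$ it holds because $1-|t_k|/|t_{k+1}|\ge\Delta/2$. Since $w$ is monotone, one endpoint $x$ of $I_k$ satisfies $\beta(y)(w(x)-w(y))\ge0$. With this choice of $x$, the drift term in \eqref{two} can be dropped, and
\[
a(y)\Delta t^*(y)\le C\Big[\Gamma(I_k)+|t|\big(\sqrt{a(y)}\,|I_k|+|I_k|^2\big)\Big].
\]
By Young's inequality,
\[
a(y)\Delta t^*(y)\le C\max\big\{\Gamma(I_k),\ |t||I_k|^2/\Delta\big\}\qquad\text{for all }y\in I_{k+1}.
\]
If the first term is the larger one, \eqref{doubling} gives $\kappa\ge\int_{I_{k+1}}\gamma/(at^*)\,dy\ge\Delta/C$. Otherwise $\sqrt a\le C|I_k|/\Delta$ on $I_{k+1}$, and $\kappa\ge\int_{I_{k+1}}a^{-1/2}dy\ge\Delta/C$. This proves \eqref{dip}.

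\para{Step 4: summation.} At an endpoint of a dip $I$ we have $|z|\le\inf_I|z|+{\rm Var}_I|z|$. Dips at the same level are disjoint. By \eqref{BV} and \eqref{dip}, the sum in \eqref{area} is therefore at most
\[
Cm_0+C\La\sum_{I\ \rm long}\frac{m(I)}{\max\{\Delta(I),\Delta_0\}} .
\]
For $y\in I$ we have $\Delta(I)\ge\min\{1/2,(t-w'(y))/|t|\}$. By Fubini's theorem, the right side of \eqref{area} is at most
\[
C\La m_0+C\La\int m(dy)\int_{\e^2\le|t|\le M,\ t>w'(y)}\Big(\frac2{|t|}+\frac1{\max\{\Delta_0\e^2,\ t-w'(y)\}}\Big)dt .
\]
The inner integral is at most $C\La$, which completes the proof. \qed

\subsection{Stability of the Regularized Values}\label{sec:44}

From now on, $\|\phi\|$ denotes $\int_0^R\max_i|\phi_i|\,dx$ or, when (A2) holds, $\sup_{0<x\le R}x^\theta\max_i|\phi_i(x)|$. Every statement below holds for both norms.

\begin{prop}\label{stab}
We have $\|(\Phi^1-\Phi^{-1})^+\|\lesssim\e^\theta$. Also, $\|\Phi^s(\cdot+y)-\Phi^s\|\lesssim\e^\theta$ for $|y|\le\e\La$.
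\end{prop}

\para{Proof.} Fix $\e$ and $s$, and let $s'\uparrow s$. Linearize at $\Phi^s$. On $\{w'=0\}$, choose $a$ according to the sign of $(\Phi^{s'})''$. For the maximizer $\omega$ we have $F_s^\omega[\Phi^s]=0\ge F_{s'}^\omega[\Phi^{s'}]$. Subtraction gives
\[
-\cL\,\frac{\Phi^s-\Phi^{s'}}{s-s'}\le\dl(S+|b-\zeta|)|w'|+\eta(1+|w|)+\dl\,\cP|w|+o(1)
\le C\eta(\cE+|\beta w'|)+o(1).
\]
By Lemma \ref{exist}, the remainder is bounded and tends to zero at every point other than $-s\dl$. Here we use that $(\Phi^{s'})''$ eventually has the sign of $w'$ at each point where $w'\ne0$. For fixed $\e$ the coefficients are bounded and uniformly elliptic. So the kernels of $\cG$ are bounded and decay exponentially, uniformly in the choice of $a$, and $\cG$ of the remainder tends to zero.

Lemma \ref{energy} and Proposition \ref{key} now show that, for each $x$ and a.e.\ $s$,
\[
\partial_s\Phi^s(x)\lesssim\e v(x)+(\e v(x))^\lambda .
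\]
Integrate in $s$, and note that $\e^\lambda\le3\e^\theta$. For the first norm, use $v\ge1$ and $\int_0^{R+1}v\,dx\le C$. For the second, use $v\le C/x$ on $[\e,R+1]$, and use $|\Phi^s|\le C$ for $x\le2\e\La$. The same bounds give the estimate for translations, since $|w|\le v$. \qed

\subsection{Comparison with the Chain and the Surplus Process}\label{sec:45}

\begin{lem}\label{sandwich}
Let $\xi_1=3h\La+h$. For all $x\ge0$,
\[
\Phi^{-1}(x-\xi_1)-hx\le V^h(x)\le\Phi^1(x+\xi_1)+h(x+\xi_1).
\]
\end{lem}

\para{Proof.} In each regime put $V_k=V^h(kh)$ and $d_k=(V_k-V_{k-1})/h$. Then $0\le d_k\le C/h$, and $d_k=0$ for $k\le0$. Let $\Psi$ vanish on $(-\infty,0]$, and let $\Psi'$ be piecewise linear with $\Psi'(kh)=d_k$. Then $\Psi(kh)=(V_{k-1}+V_k)/2$. For $y\in[kh,(k+1)h)$, write $D_1=\Psi'(y)$ and $D_2=\Psi''(y^+)=(d_{k+1}-d_k)/h$. Direct computation gives
\begin{gather}
\Psi(y-h)\le V_k\le\Psi(y+h),\qquad -h(D_1+hD_2^-)\le\Psi(y)-V_k\le h(D_1+hD_2^+),\label{spl1}\\
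\tfrac12\sg^2D_2+b^+d_{k+1}-b^-d_k=\big(\tfrac12\sg^2+\vartheta h|b|\big)D_2+bD_1\quad\text{for some }\vartheta\in[0,1].\label{spl2}
\end{gather}
Put $\xi_0=3h\La$ and $\varphi(\xi)=h(e^{\xi/h}-1)-\xi\ge0$, so that $\varphi''=(1+\varphi')/h$.

\para{Upper bound.} Write $\Phi=\Phi^1$. By \eqref{spl1}, it suffices to show that
\[
\Psi_i(y)-\Phi_i(x)-\varphi(y-x+\xi_0)-hx\le0\qquad(x\ge0,\ y\in\mathbb R,\ i\in\M).
\]
Suppose that the left side has a positive maximum at $(x,y,i)$, with $y\in[kh,(k+1)h)$. Then $\varphi'(y-x+\xi_0)=D_1\in[0,C/h]$, which gives $h\La\le x-y\le3h\La$. In particular $x>0$, since otherwise $\Psi_i(y)=0$. With $A=\Phi_i''(x)$, the conditions for a maximum give
\[
\Phi_i'(x)=D_1-h,\qquad A\ge D_2,\qquad A\ge-(1+D_1)/h .
\]

If $d_k=0$, then $0\le D_1\le hA$. For $\omega=(u,N)$ we have $\beta<0$ and $a_+\ge\dl|\beta|$. Hence
\[
F_1^\omega[\Phi]\ge\dl|\beta|A-|\beta|(hA-h)-C\ge Nh/2-C>0,
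\]
which contradicts \eqref{Es}.

If $d_k>0$, then $k\ge1$ and $H^u[V^h](kh,i)=0$ for some $u$. Maximality gives $\Psi_i(y)\ge\Phi_i(x)$ and
\[
V^h(kh,j)\le\Psi_j(y+\dl)\le\Phi_j(x+\dl)+\Psi_i(y)-\Phi_i(x)+h\dl .
\]
Insert these bounds, \eqref{spl1}, \eqref{spl2} and $D_2\le A$ into $H^u$. Then move the data from $kh$ to $x$, which changes $\sg^2$ by at most $Ch\La S$. We obtain
\begin{align*}
0&\le\tfrac12\sg^2A+h|b|A^++b\Phi_i'+g_1^u[\Phi]+Ch\La(S|A|+1+D_1)\\
&\le F_1^{(u,0)}[\Phi]-\tfrac12\e^2A-\eta(1+D_1-h)+Ch\La(1+D_1)<F_1^{(u,0)}[\Phi].
\end{align*}
Here we used $Ch\La\le\dl$ and $-\e^2A\le\eta(1+D_1)$. This again contradicts \eqref{Es}.

\para{Lower bound.} Write $\Phi=\Phi^{-1}$. Suppose that $\Phi_i(x)-\Psi_i(y)-\varphi(x-y+\xi_0)-hx$ has a positive maximum. Then $x>0$ and $h\La\le y-x\le3h\La$, so $k\ge1$. Now
\[
\Phi_i'(x)=D_1+h,\qquad A\le D_2,\qquad A\le(1+D_1)/h .
\]
Also $\Psi_i(y)\le\Phi_i(x)$ and $V^h(kh,j)\ge\Psi_j(y-\dl)\ge\Phi_j(x-\dl)+\Psi_i(y)-\Phi_i(x)$. The last inequality follows from maximality if $x\ge\dl$, and from $\Psi\ge0$ otherwise. As before, for every $u$,
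\[
0\ge H^u[V^h](kh,i)\ge\tfrac12\sg^2A-h|b|A^-+b\Phi_i'+g_{-1}^u[\Phi]-Ch\La(S|A|+1+D_1)>F_{-1}^{(u,0)}[\Phi].
\]
Since $\Phi_i'(x)>0$ and $|b-N|\ge|b|$, we have $F_{-1}^{(u,N)}[\Phi]\le F_{-1}^{(u,0)}[\Phi]$. This contradicts \eqref{Es}. \qed

\medskip
Let $\Phi_{\e,y}$ be the solution of \eqref{Es} with $s=0$ and with the data evaluated at $x+y$ in place of $x$. Thus $\Phi_{\e,0}=\Phi^0$. The translated data satisfy the same assumptions, so all the preceding results apply to them.

\begin{lem}\label{near}
If $|y|\le h$ and $\e-h\le\e'\le\e$, then $\Phi^{-1}(x)\le\Phi_{\e',y}(x)\le\Phi^1(x)+hx$ for $x\ge0$.
\end{lem}

\para{Proof.} Put $\phi=\Phi_{\e',y}$, so that $\phi'\ge-C\e^2$. Passing from $(\e',y)$ to $(\e,0)$ changes $S^2$ by at most $ChS\le\dl S$, and it changes the other data by at most $Ch$. Also $\phi_j(x-\dl)-h\le\phi_j(x)\le\phi_j(x+\dl)+h$. The resulting errors are absorbed by the terms $\pm\dl S|\phi''|$ and $\pm\eta(1+\phi')$ in $F_{\pm1}$. The dividend terms satisfy
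\[
N(\phi')^-\le(\e')^{-2}(\phi')^-\le N(\phi'-h)^-,
\]
because the middle term is bounded and $Nh\to\infty$. Hence $\phi$ is a supersolution for $s=-1$, and $\phi-hx^+$ is a subsolution for $s=1$. The comparison principle gives the result. \qed

\medskip
The next result is only qualitative. It is proved in the appendix.

\begin{prop}\label{couple}
Let $y=\e\La$. For every $x>0$ and every regime,
\[
\limsup_{\e\to0}\Phi_{\e,y}(x-y)\le V_{\rm ac}(x)\le V(x)\le\liminf_{\e\to0}\Phi_{\e,-y}(x+y).
\]
\end{prop}

\subsection{Rate of Convergence of the Value Functions}\label{sec:46}

We now return to general $c$ and $B$.

\begin{thm}\label{main}
Assume {\rm(A1)}, define $\theta$ by \eqref{theta}, and let $R\ge1$. There are an absolute constant $n$ and constants $C,h_0>0$ such that the following hold for $h\le h_0$ and $C\log(1/h)\le B\le\infty$.
\begin{itemize}
\item[{\rm(i)}] We have $V=V_{\rm ac}$ almost everywhere, and
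\[
\int_0^R\max_i|V^h_B(x,i)-V(x,i)|\,dx\le Ch^\theta\log^n(1/h).
\]
\item[{\rm(ii)}] If {\rm(A2)} also holds, then $V=V_{\rm ac}$ is continuous on $(0,\infty)$, and
\[
|V_B^h(x,i)-V(x,i)|\le C(h/x)^\theta\log^n(1/h)\qquad\text{for }0<x\le R,\ i\in\M .
\]
\end{itemize}
The constants depend only on $K_0,r,\mu,\nu,|\M|,R$, and in {\rm(ii)} on $r_0$.
\end{thm}

\para{Proof.} First let $c=0$ and $B=\infty$. Proposition \ref{stab} and Lemmas \ref{sandwich} and \ref{near} give
\begin{equation}\label{steps}
\|V^h-\Phi_{\e,0}\|\lesssim\e^\theta,\qquad
\|\Phi_{\e',y'}-\Phi_{\e,y}\|\lesssim\e^\theta\quad\text{if }|y-y'|\le h,\ \e-h\le\e'\le\e .
\end{equation}
It takes $O(\La^4)$ such steps to halve $\e$. Summing over successive halvings shows that $\Phi_{\e,0}$ has a limit $\bar\Phi$ as $\e\to0$, and that $\|\Phi_{\e,0}-\bar\Phi\|\lesssim\e^\theta$.

It takes $O(\La^5)$ steps to move $y$ from $0$ to $\pm\e\La$. By \eqref{steps} and the translation estimate, both outer functions in Proposition \ref{couple} converge to $\bar\Phi$ in norm. Hence $V_{\rm ac}=V=\bar\Phi$ a.e. Under (A2) this holds everywhere, and $\bar\Phi$ is a locally uniform limit of continuous functions. Since $\e=h\La^4$, the theorem follows in this case.

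For the general case, we first truncate. For the diffusion and for the chain, Dynkin's formula gives $E\int e^{-rt}dZ\le x+C$ under every policy. So all payoffs are bounded by $C(1+x)$. For small $\kappa_0>0$, the process $e^{-rt+\kappa_0X(t)}$ is a supermartingale. So the time $T$ at which the surplus first reaches or exceeds a level $B_0$ satisfies $Ee^{-rT}\le e^{-\kappa_0(B_0-x)}$. It follows that a change of $c$ or of the reflection rule beyond $B_0$ changes each of $V$, $V_{\rm ac}$ and $V^h_B$ by at most $C(1+B_0)e^{-\kappa_0(B_0-x)}$. Take $B_0=C\log(1/h)\le B$, so that this is at most $h$ on $[0,R]$. After a smooth cutoff, we may thus assume that $B=\infty$ and that $c=0$ beyond $B_0+1$.

Put $\Pi_i(x)=\int_0^xc(y,i)\,dy$. By It\^o's formula, \eqref{payoff} equals $\Pi_i(x)$ plus the payoff with zero yield and running reward
\[
\tilde f=f+\tfrac12\sg^2c_x+bc+\sum_{j\ne i}q_{ij}(\Pi_j-\Pi_i)-r\Pi_i .
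\]
The same identity holds for the chain, with $\Pi^h_i(kh)=h\sum_{l=1}^kc(lh,i)$ and running reward $H^u[\Pi^h]$. These differ from $\Pi$ and $\tilde f$ by at most $ChB_0$. The uniform norm and the Lipschitz constant of $\tilde f$ are at most $CB_0$. Apply the case already proved to $\tilde f/(CB_0)$. This gives both error bounds with one more logarithm. The assertions about $V_{\rm ac}$ and continuity follow by letting $B_0\to\infty$. \qed

\section{Examples}\label{sec:exm}

\subsection{Reinsurance Models}

\begin{exm}
Suppose that (A1) holds and that $b$ and $\sg$ depend only on $(i,u)$. This covers proportional and excess-of-loss reinsurance with a compact set of retentions, cheap or not, and regime-dependent claim distributions with finite variance. It includes all four examples of \cite{JYZ}, with either of their yields $c=1$ and $c=e^{-x}$. Here $\mu=\nu=0$ and (A2) holds. The error at $x\in(0,R]$ is at most $C(h/x)\log^n(1/h)$.
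\end{exm}

\begin{exm}
Suppose in addition that the surplus, up to a fixed cap, is invested in an independent asset with mean return in $[0,r)$ and volatility $\nu$. Then (A2) holds, $\mu=0$, and $p(p+1)=2r/\nu^2$. For $r=0.05$ and $\nu=0.1$, the guaranteed order is $\theta\approx0.73$. For a riskless asset it is one.
\end{exm}

\subsection{Optimality of the Order}

\begin{thm}\label{sharp}
Fix $0<r_0<r$ and $\mu,\nu\ge0$, and let $K_0$ be large enough. There is $c_0>0$ such that the following hold among single-regime models without regular control that satisfy {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[{\rm(i)}] There is one model for which $V-V_B^h\ge c_0h^\theta$ on $[1/2,1]$, for all small $h$ and all $B\ge1$.
\item[{\rm(ii)}] For every small $h$, there are two models whose data agree at all points $kh$, $k\ge0$, and whose value functions differ by at least $c_0h^\theta$ on $[1/2,1]$.
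\end{itemize}
In particular, every method that uses only the grid values of the data has worst-case error at least $c_0h^\theta/2$ at each point of $[1/2,1]$.
\end{thm}

\para{Proof.} In the examples below $c\ge0$, so $V^h_B\le V^h_\infty$ and we may take $B=\infty$.

Suppose first that $\mu=\nu=0$, and take $\sg=c=0$. For (i), take $b=-1$ and $f=r$. Then $V(x)=1-e^{-rx}$ and $V^h(kh)=1-(1+rh)^{-k}$. For (ii), take $b=0$, and compare $f=0$ with $f(x)={\rm dist}(x,h\mathbb Z)$. The values are $0$ and $h/(2r)$.

Now let $\theta<1$. We use models with $f=r$, $c=1$ and $b\le0$. For the diffusion and for the chain, every policy satisfies
\begin{equation}\label{deficit}
x+1-J=E\Big[e^{-r\tau}+\int_0^\tau e^{-rt}(rX-b)\,dt\Big].
\end{equation}
Let $L$ be the generator without dividends, and put $y=h^\theta$. Suppose that there is a positive nonincreasing function $\phi$ such that
\begin{equation}\label{test}
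L\phi\ge r\phi\ \text{ on }(0,1),\qquad \phi(0)\le C,\qquad (h/x)^p\le\phi(x)\le(2h/x)^p\ \text{ for }x\ge h .
\end{equation}
Then $e^{-rt}\phi(X(t))$ is a submartingale until $X$ leaves $(0,1)$, whatever the dividends are. From any surplus at most $y$ we therefore have
\[
Ee^{-r\tau}\ge\big((h/y)^p-(2h)^p\big)/C\ge h^\theta/(2C).
\]
Splitting \eqref{deficit} at the first time $T$ at which $X\le y$ gives
\begin{equation}\label{loss}
x+1-J\ge y(1-Ee^{-rT})+\frac{h^\theta}{2C}\,Ee^{-rT}\ge2c_0h^\theta .
\end{equation}

For (i), take $b=-\mu(x\wedge1)$ and $\sg=\nu(x\wedge1)$. The diffusion is never ruined unless the whole surplus is paid out, so $V(x)=x+1$. For the chain, put $\phi(kh)=k^{-p}$ for $k\ge1$. For $k\ge2$, the second difference of $k^{-p}$ is at least $p(p+1)k^{-p-2}$, and $(k-1)^{-p}-k^{-p}\ge pk^{-p-1}$. So \eqref{theta} gives $L\phi\ge r\phi$ for $k\ge2$ with $kh<1$. The same inequality holds at $k=1$ if $\phi(0)$ is a large constant. Now \eqref{loss} proves (i).

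For (ii), put $\xi=x\wedge1-h/2$. The first model has $b=-\mu\xi^+-r_0\xi^-$ and $\sg=\nu|\xi|$. Paying the surplus down to the rest point $h/2$ shows that $V(x)\ge x+1-h/2$. The second model replaces $b$ and $\sg$ on $[0,h]$ by their linear interpolants. For this model put $\phi(x)=(x/h-1/2)^{-p}$ for $x\ge h$, so that $L\phi=r\phi$ on $[h,1]$. Continue $\phi$ to $[0,h]$ as a solution of the same equation. In the variable $x/h$ this equation does not depend on $h$. It is regular on $[0,h]$, since either $\sg=\nu h/2>0$, or $\sg=0$ and $b<0$. The solution remains decreasing, because $\phi''$ would be positive at the largest zero of $\phi'$. Thus \eqref{test} holds, and \eqref{loss} proves (ii). \qed

\section{Further Remarks}\label{sec:rem}

Theorems \ref{main} and \ref{sharp} show that the scheme of \cite{JYZ} has, up to logarithms, the best worst-case order among methods that sample the data on its grid. In the examples with $\theta<1$, the loss of accuracy comes from the ruin boundary. The singular control carries this loss to every level of the surplus.

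Several questions are left open. We have not tried to minimize the power of the logarithm. Without (A2), we prove only the $L^1$ bound. The results concern value functions, and they give no rate for the policies computed by the scheme. Finally, the proof of Proposition \ref{key} uses both time homogeneity and the order of the real line.

\appendix
\section{Appendix: Proof of Proposition \ref{couple}}

By the classical verification theorem, $\Phi_{\e,y}(x-y)$ is the optimal value of $E\int_0^{\tau'}e^{-rt}f\,dt$ for the process
\[
dY=b(Y,\al',u)\,dt+\sg(Y,\al',u)\,dW+\e\,dW'-dZ',\qquad Y(0)=x .
\]
Here $W'$ is an independent Brownian motion, $\al'$ switches at the rates $q_{ij}(Y)$, the process $Z'$ has rate at most $N$, and $\tau'$ is the hitting time of $y$. Fix $T<\infty$. Rewards after time $T$ contribute at most $Ce^{-rT}$.

Drive $(X,\al)$ and $(Y,\al')$ by the same $u$, $W$ and Poisson measure, and continue both past ruin. Suppose that $\int_0^T|Z-Z'|^2dt=O(\e^2)$ with a deterministic constant. Put $\Xi=(Y+Z')-(X+Z)$, and let $T'$ be the first time at which $\al\ne\al'$. We have $|Y-X|\le|\Xi|+|Z-Z'|$. The inequalities of Doob and Gronwall give
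\[
E\sup_{t\le T\wedge T'}\Xi(t)^2=O(\e^2),\qquad P(T'\le T)\le CE\int_0^{T\wedge T'}|Y-X|\,dt=O(\e).
\]
Hence, with probability tending to one, $\al=\al'$ and $|\Xi|<y=\e\La$ on $[0,T]$. The two running rewards differ by $o(1)$ in $L^1([0,T]\times\Omega)$. Note also that either process can pay at rate $N$ for an expected time of only $O(1/N)$ before the earlier of $T$ and its ruin.

For the first inequality, take a nearly optimal pair $(u,Z')$ for the ruin level $y$. Continue $Z'$ at rate $N$ after $\tau'$, and put $Z=Z'$. On the event above, $X$ survives until $\tau'\wedge T$. So the payoff of $X$ is at least that of $Y$, less $Ce^{-rT}+o(1)$. Let $\e\to0$, and then let $T\to\infty$.

For the last inequality, take any admissible pair $(u,Z)$. Replacing $Z$ by $Z\wedge k$ changes the payoff by an amount that tends to zero as $k\to\infty$, because $c=0$ and $f$ is bounded. So we may assume that $Z\le k$. With $Z=0$ at negative times, put
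\[
Z'(t)=\frac Nk\int_{t-k/N}^tZ(t')\,dt' .
\]
Then $Z'\le Z$, the rate of $Z'$ is at most $N$, and $\int_0^T|Z-Z'|^2dt\le k^3\e^2$. On the event above, $Y=X+(Z-Z')+\Xi>-y$ up to $\tau\wedge T$. After $\tau$, let $Y$ pay at rate $N$ until it reaches $-y$. Its payoff is at least that of $X$, less $Ce^{-rT}+o(1)$. Let $\e\to0$ and $T\to\infty$, and take the supremum over $(u,Z)$. \qed

\end{document}
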